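\documentclass[a4paper,10pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts,mathrsfs,enumerate}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{definition}[theorem]{\sc Definition}
\newtheorem{corollary}[theorem]{\sc Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{{\it Example}}

\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lip}{Lip}
\newcommand{\X}{\mathsf X}
\newcommand{\PP}{\mathscr P}
\newcommand{\LL}{\mathscr L}
\newcommand{\R}{\mathbb R}

\title{Fenchel-Moreau-Rockafellar type theorems under Wasserstein-$\infty$ semicontinuity with Applications in Partially Observable Markov Decision Processes and Risk Measures}
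\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Laschos, Obermayer, Shen and Stannat proved that a proper convex lower semicontinuous function on the Wasserstein-1 space equals its second conjugate with respect to Lipschitz functions. We show that semicontinuity only has to be checked along mixture segments and along sequences that move no mass by more than a vanishing distance on compact sets. The second condition alone identifies the second conjugate as a limit along segments with one fixed endpoint. This holds on the Wasserstein-$p$ space over any Polish space, for every finite $p$. For real-valued Borel functions, the second condition can be weakened to lower semicontinuity for $W_\infty$. We also settle the endpoint $p=\infty$. On compactly supported measures, the usual duality follows from semicontinuity for $W_\infty$ and along segments exactly when the underlying space is locally compact. With a larger class of test functions, we represent every proper convex $W_\infty$-lower semicontinuous function, over any Polish space. We give applications to value functions of partially observable Markov decision processes (POMDPs) and to risk measures.
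\end{abstract}

\section{Introduction}

Conjugate duality writes a convex function of a probability measure as a supremum of expectations. To apply it, one must verify lower semicontinuity in a topology in which mass can both be moved a short distance and be removed or created in small amounts. In this paper we show that these two kinds of perturbation can be treated separately. This weakens the hypothesis of the duality theorem, and it gives access to the Wasserstein-$\infty$ space, where only the first kind is small.

Let $(\X,d)$ be a Polish space and fix $x_0\in\X$. For $1\le p<\infty$, let $(\PP_p(\X),W_p)$ be the Wasserstein-$p$ space, and let $\PP_\infty(\X)$ be the set of probability measures with compact support. For any two probability measures, $W_\infty(\mu,\nu)\in[0,\infty]$ is the infimum, over their couplings, of the essential supremum of $d$. With $\LL(\X)$ denoting the Lipschitz functions, we set
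\[
\LL_p(\X):=\{g+c\,d(x_0,\cdot)^p \mid g\in\LL(\X),\ c\in\R\},\qquad 1\le p<\infty,
\]
so that $\LL_1(\X)=\LL(\X)$. We let $\LL_\infty(\X)$ be the space of locally Lipschitz functions. A function $\phi:\PP_p(\X)\to(-\infty,\infty]$ is \emph{proper} if $\dom(\phi):=\{\phi<\infty\}$ is not empty. Its \emph{conjugate} and \emph{second conjugate} are
\begin{equation}\label{eq:conj}
\rho(f):=\sup_{\mu\in\PP_p(\X)}\left(\int f d\mu-\phi(\mu)\right),\qquad
\phi^c(\mu):=\sup_{f\in\LL_p(\X)}\left(\int f d\mu-\rho(f)\right).
\end{equation}
Convexity always refers to mixtures. We call $\phi$ \emph{lower semicontinuous along segments} if $t\mapsto\phi((1-t)\mu+t\nu)$ is lower semicontinuous on $[0,1]$ for all $\mu,\nu$.

\citet[Theorem 1.1]{LOSS} proved that $\phi=\phi^c$ when $p=1$ and $\phi$ is proper, convex and $W_1$-lower semicontinuous, and they asked about $p>1$. For finite $p$ and $W_p$-lower semicontinuous $\phi$, the answer is known: one applies the Fenchel-Moreau theorem in a space of signed measures, as in \citet[Section 3]{BBP} and, recently, \citet{HT}. We recall this in Proposition \ref{prop:known} and make no claim to it. Our results require semicontinuity along a much smaller class of sequences.

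\begin{definition}\label{def:lu}
Let $p<\infty$. A sequence $\mu_n$ converges \emph{locally uniformly} to $\mu$ in $\PP_p(\X)$ if $W_p(\mu_n,\mu)\to0$ and there are couplings $\pi_n$ of $\mu_n$ and $\mu$ such that, for every compact $K\subset\X$ and every $\epsilon>0$,
\[
\pi_n\big(\{(x,y)\mid d(x,y)>\epsilon,\text{ and } x\in K\text{ or }y\in K\}\big)=0\quad\text{for all large }n.
\]
\end{definition}

Convergence in $W_\infty$ implies locally uniform convergence, and for compact $\X$ the two coincide. If $x\neq y$, the sequence $(1-\frac1n)\delta_x+\frac1n\delta_y$ converges to $\delta_x$ in $W_p$ but not locally uniformly. Our first main result is the following.

\begin{theorem}\label{th:main}
Let $1\le p<\infty$, and let $\phi:\PP_p(\X)\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous along locally uniformly convergent sequences. Then there is a measure $\sigma\in\dom(\phi)$ such that, for every $\mu\in\PP_p(\X)$,
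\begin{equation}\label{eq:limit}
\phi^c(\mu)=\lim_{t\downarrow0}\phi\big((1-t)\mu+t\sigma\big)>-\infty .
\end{equation}
In particular, $\phi=\phi^c$ if and only if $\phi$ is lower semicontinuous along segments.
\end{theorem}

A $W_p$-lower semicontinuous function has both semicontinuity properties, so the case $p=1$ contains the theorem of \citet{LOSS}. Since $\phi^c$ is $W_p$-lower semicontinuous, the two properties are also necessary for $\phi=\phi^c$. Formula \eqref{eq:limit} applies in addition to functions for which this duality fails, and it computes the gap. If $\X$ is finite, the semicontinuity hypothesis is empty and \eqref{eq:limit} is the classical formula for the closure of a convex function \citep[Theorem 7.5]{Rock}.

\begin{example}\label{ex:max}
On $\X=[0,1]$, the function $\phi(\mu)=-\max\supp\mu$ is convex and $1$-Lipschitz for $W_\infty$. It is not $W_p$-lower semicontinuous for any finite $p$. Here $\phi^c\equiv-1$, and \eqref{eq:limit} holds with $\sigma=\delta_1$.
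\end{example}

Locally uniform convergence can be replaced by $W_\infty$-convergence in Theorem \ref{th:main} only if $\X$ is compact (Example \ref{ex:sharp}). The next result shows that the replacement is possible on every Polish space when $\phi$ has a large domain.

\begin{theorem}\label{th:real}
Let $1\le p<\infty$, and let $\phi:\PP_p(\X)\to(-\infty,\infty]$ be proper, convex and $W_\infty$-lower semicontinuous. Assume one of the following.
\begin{enumerate}[(a)]
\item $\phi$ is Borel measurable on $(\PP_p(\X),W_p)$, and there is $\sigma_0\in\dom(\phi)$ such that every $\nu\in\PP_p(\X)$ satisfies $(1-\epsilon)\sigma_0+\epsilon\nu\in\dom(\phi)$ for some $\epsilon\in(0,1]$. This includes all real-valued Borel functions.
\item There is a constant $C$ with $\phi(\mu)\le C\int(1+d(x_0,\cdot)^p)d\mu$ for all $\mu$.
\end{enumerate}
Then for every $\mu\in\PP_p(\X)$ there is $\sigma\in\dom(\phi)$ for which \eqref{eq:limit} holds. In particular, $\phi=\phi^c$ if and only if $\phi$ is lower semicontinuous along segments.
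\end{theorem}

We turn to $p=\infty$. Segments are in general discontinuous for $W_\infty$, so this metric is not induced by a vector space topology and the usual separation argument does not apply. Example \ref{ex:max} shows that $W_\infty$-lower semicontinuity alone does not give $\phi=\phi^c$. One can either add an assumption on $\phi$ or enlarge the class of test functions, and we obtain a characterization in both cases.

\begin{theorem}\label{th:infty}
For a Polish space $\X$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\X$ is locally compact.
\item Every proper convex $\phi:\PP_\infty(\X)\to(-\infty,\infty]$ that is lower semicontinuous for $W_\infty$ and along segments satisfies $\phi=\phi^c$.
\end{enumerate}
\end{theorem}

A \emph{layered test function} is a tuple $F=(U;f_0,\dots,f_l)$, where $l\ge0$, $U\subset\X$ is open, $f_0\in\LL(\X)$, and $f_1,\dots,f_l:U\to\R$ are locally constant. For $\mu\in\PP_\infty(\X)$ we put
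\[
\langle F,\mu\rangle:=\begin{cases}\displaystyle\lim_{\lambda\to\infty}\int(f_0+\lambda f_1+\dots+\lambda^lf_l)\,d\mu&\text{if }\supp\mu\subset U,\\ -\infty&\text{otherwise.}\end{cases}
\]
The limit exists in $[-\infty,\infty]$, since the integral is a polynomial in $\lambda$. The \emph{acceptance set} $\bar{\mathcal N}_\phi$ consists of all $F$ with $\langle F,\nu\rangle\le\phi(\nu)$ for every $\nu\in\PP_\infty(\X)$.

\begin{theorem}\label{th:layer}
Let $\X$ be any Polish space. A proper function $\phi:\PP_\infty(\X)\to(-\infty,\infty]$ is convex and $W_\infty$-lower semicontinuous if and only if
\begin{equation}\label{eq:layer}
\phi(\mu)=\sup_{F\in\bar{\mathcal N}_\phi}\langle F,\mu\rangle,\qquad\forall\mu\in\PP_\infty(\X).
\end{equation}
If $\phi$ is real-valued, the supremum can be restricted to tuples with $l=0$.
\end{theorem}

In Example \ref{ex:max}, the tuples $(\X\cap(-\infty,a);-a)$ with $a>0$ give such a representation.

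The proofs use several ideas from earlier work. The measure $\sigma$ in Theorem \ref{th:main} comes from a point of the quasi relative interior in the sense of \citet{BL}. The Krein-\v Smulian theorem, which enters Theorem \ref{th:infty}, was applied to preferences over lotteries by \citet{DMO}; see also \citet{Evren} for compactly supported lotteries. Theorem \ref{th:layer} uses a form of the description of $W_\infty$-convergence by \citet[Theorem 1.3]{JR}, together with finite-dimensional lexicographic separation \citep{MLS}. The closest result on dispensing with weak continuity that we know is due to \citet{DDK}, who replace it by monotonicity for affine preferences on lotteries on the real line. To our knowledge, the four theorems above are new.

Sections \ref{sec:p} and \ref{sec:infty} contain the proofs. In Section \ref{sec:app} we characterize the POMDP value functions that are suprema of Lipschitz expectations, and we derive a representation of risk measures. The Appendix contains a finite-dimensional lemma and examples showing that the hypotheses are needed.

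\paragraph{Preliminaries} Polish spaces are nonempty, complete and separable, and measures are Borel. For $p<\infty$ we write $w:=1+d(x_0,\cdot)^p$. The \emph{indicator} of a set equals $0$ on it and $\infty$ elsewhere. For $S\subset\X$ we put $S^\eta:=\{x\mid\dist(x,S)<\eta\}$. If $S$ and $K_n\subset S^{\eta_n}$ are compact and $\eta_n\to0$, then $S\cup\bigcup_nK_n$ is compact. A set is \emph{separated} if the distances between its distinct points have a positive lower bound. Every closed noncompact subset of $\X$ contains an infinite separated set, and a compact set meets a separated set in finitely many points.

\section{A conjugate duality on the Wasserstein-$p$ space}\label{sec:p}

Throughout this section, $1\le p<\infty$.

\subsection{The Wasserstein-$p$ space}

The space $(\PP_p(\X),W_p)$ is Polish. Convergence in $W_p$ is equivalent to weak convergence together with convergence of $\int w\,d\mu$. It is also equivalent to convergence of $\int h\,d\mu$ for all continuous $h$ with $h/w$ bounded \citep[Definition 6.8, Theorems 6.9 and 6.18]{Villani}. In particular, mixing is continuous.

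We use the Fenchel-Moreau theorem in the following form \citep[Theorem 2.3.3]{Zal}: a proper convex lower semicontinuous function on a Hausdorff locally convex space is the supremum of its continuous affine minorants.

We write $\bar\phi$ for the $W_p$-lower semicontinuous hull of $\phi$. Its epigraph is the closure of $\epi(\phi):=\{(\mu,r)\in\PP_p(\X)\times\R\mid\phi(\mu)\le r\}$, so it is convex if $\phi$ is. The following statement is known, as explained in the Introduction.

\begin{proposition}\label{prop:known}
If $\phi$ is proper and convex and $\bar\phi>-\infty$ everywhere, then $\phi^c=\bar\phi$.
\end{proposition}

\begin{proof}
Equip the linear span $\mathscr M$ of $\PP_p(\X)$ with the weak topology generated by $\LL_p(\X)$. Bounded Lipschitz functions generate the usual weak topology on probability measures, so $\mathscr M$ induces the $W_p$-topology on $\PP_p(\X)$. This subset is closed in $\mathscr M$, since it is defined by $\int1\,dm=1$ and $\int g\,dm\ge0$ for all bounded Lipschitz $g\ge0$. Extend $\bar\phi$ by $\infty$ to $\mathscr M$ and apply the Fenchel-Moreau theorem. The claim follows because $\phi$ and $\bar\phi$ have the same continuous affine minorants.
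\end{proof}

\subsection{Connecting finitely many integrals and couplings}

Approximate agreement of finitely many integrals allows a small mass to travel far. Exact agreement rules this out on compact sets.

\begin{lemma}\label{lm:match}
There are finite sets $H_k$, $k\ge1$, of continuous functions $h$ with $|h|\le w$, having the following property. If $\mu,\nu_k\in\PP_p(\X)$ and $\int h\,d\nu_k=\int h\,d\mu$ for all $k$ and all $h\in H_k$, then $\nu_k\to\mu$ locally uniformly.
\end{lemma}

\begin{proof}
For a dense sequence $(q_j)$ in $\X$, the formula
\[
d'(x,y):=\sup_{j\ge1}2^{-j}\big|\min(d(x,q_j),1)-\min(d(y,q_j),1)\big|
\]
defines a totally bounded metric with the same topology as $d$. For each $k$, cover $\X$ by finitely many open $d'$-balls of radius $1/k$, with centers $z_i$, and set
\[
h_i:=\frac{(1/k-d'(\cdot,z_i))_+}{\sum_j(1/k-d'(\cdot,z_j))_+}.
\]
Let $H_k$ consist of $w$ and the functions $h_i$. With $a_i:=\int h_id\mu=\int h_id\nu_k$, the measure
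\[
\pi_k:=\sum_{i:\,a_i>0}\frac{(h_i\nu_k)\otimes(h_i\mu)}{a_i}
\]
is a coupling of $\nu_k$ and $\mu$, and it is concentrated on $\{d'<2/k\}$.

Let $K$ be compact and $\epsilon>0$. There is $\delta>0$ such that $x\in K$ and $d'(x,y)<\delta$ imply $d(x,y)\le\epsilon$. Otherwise we would find $x_n\to x\in K$ and $y_n$ with $d'(x_n,y_n)\to0$ and $d(x_n,y_n)>\epsilon$, which is impossible because then $y_n\to x$. Thus the couplings $\pi_k$ satisfy the condition in Definition \ref{def:lu}. Moreover, for bounded Lipschitz $g$ and large $k$,
\[
\left|\int g\,d\nu_k-\int g\,d\mu\right|\le\epsilon\lip(g)+2\|g\|_\infty\,\mu(\X\setminus K).
\]
Since $\mu$ is tight, $\nu_k\to\mu$ weakly. As $\int w\,d\nu_k=\int w\,d\mu$, we obtain $W_p(\nu_k,\mu)\to0$.
\end{proof}

\subsection{Convex subsets of $\PP_p(\X)\times\R$}

The next lemma provides exact agreement. It is a version of the principle of \citet{BL} that maps of finite rank send the quasi relative interior into the relative interior.

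\begin{lemma}\label{lm:qri}
Let $E\subset\PP_p(\X)\times\R$ be nonempty and convex, with closure $\bar E$. There is $(\sigma,s)\in\bar E$ with the following property. For every $(\mu,r)\in\bar E$, every $t\in(0,1]$, and every finite set $H$ of continuous functions with $|h|\le w$, there is $\nu$ such that
\[
\big(\nu,(1-t)r+ts\big)\in E\qquad\text{and}\qquad\int h\,d\nu=\int h\,d\big((1-t)\mu+t\sigma\big),\quad\forall h\in H.
\]
\end{lemma}

\begin{proof}
Let $(\nu_n,r_n)$ be a dense sequence in $E$. Choose $a_n>0$ with $\sum_na_n=1$ and $\sum_na_n(\int w\,d\nu_n+|r_n|)<\infty$, and put $(\sigma,s):=\sum_na_n(\nu_n,r_n)$. The normalized partial sums lie in $E$ and converge to $(\sigma,s)$, so $(\sigma,s)\in\bar E$.

Given $H$, consider the continuous affine map
\[
A(\nu,r):=\left(\Big(\int h\,d\nu\Big)_{h\in H},\,r\right)\in\R^H\times\R
\]
and the convex set $D:=A(E)$. The point $z:=A(\sigma,s)=\sum_na_nA(\nu_n,r_n)$ lies in the closure of $D$. Suppose it is not in the relative interior of $D$. By finite-dimensional separation, there is an affine function $\ell$ with $\ell(z)=0$ that is nonnegative and not identically zero on $D$. Since $0=\sum_na_n\ell(A(\nu_n,r_n))$, all terms vanish. By density, $\ell$ vanishes on $D$, a contradiction.

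So $z$ is in the relative interior of $D$, while $A(\mu,r)$ is in its closure. It follows that $(1-t)A(\mu,r)+tz\in D$ for $0<t\le1$ \citep[Theorem 6.1]{Rock}, which is the assertion.
\end{proof}

\subsection{Proof of the duality theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $(\sigma,s)$ be given by Lemma \ref{lm:qri} for $E=\epi(\phi)$, and write $\mu_t:=(1-t)\mu+t\sigma$. Let $r\ge\bar\phi(\mu)$ be real and $t\in(0,1]$. Applying Lemma \ref{lm:qri} with $H=H_k$, we find $\nu_k$ with $\phi(\nu_k)\le(1-t)r+ts$ whose integrals agree with those of $\mu_t$ on $H_k$. By Lemma \ref{lm:match}, $\nu_k\to\mu_t$ locally uniformly. Hence
\begin{equation}\label{eq:key}
\phi(\mu_t)\le(1-t)r+ts.
\end{equation}
Taking $\mu\in\dom(\phi)$ and $t=1$ shows that $\sigma\in\dom(\phi)$. If $\bar\phi(\mu)=-\infty$ for some $\mu$, then letting $r\to-\infty$ in \eqref{eq:key} gives $\phi(\mu_{1/2})=-\infty$, which is excluded. So $\phi^c=\bar\phi>-\infty$ by Proposition \ref{prop:known}.

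By \eqref{eq:key}, $\limsup_{t\downarrow0}\phi(\mu_t)\le\bar\phi(\mu)$; this is trivial when $\bar\phi(\mu)=\infty$. Since $W_p(\mu_t,\mu)\to0$, we also have $\liminf_{t\downarrow0}\phi(\mu_t)\ge\bar\phi(\mu)$. This proves \eqref{eq:limit}.

If $\phi$ is lower semicontinuous along segments, \eqref{eq:limit} gives $\phi\le\phi^c$, and the reverse inequality always holds. Conversely, $\phi^c$ is a supremum of affine functions, so it is lower semicontinuous along segments.
\end{proof}

\subsection{Functions with a large domain}

On a noncompact space, agreement of finitely many integrals does not control $W_\infty$. We shall instead collect the mass that travels far in the measure $\sigma$.

\begin{proof}[Proof of Theorem \ref{th:real}]
Under (b), $\phi$ is real-valued and we let $\sigma_0$ be arbitrary. Fix $\mu$. If $\bar\phi(\mu)=\infty$, then $\phi((1-t)\mu+t\sigma_0)\to\infty$ and we take $\sigma=\sigma_0$. Otherwise, choose $\mu_n\in\dom(\phi)$ with $W_p(\mu_n,\mu)\to0$ and $\phi(\mu_n)\to\bar\phi(\mu)\in[-\infty,\infty)$.

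Step 1. Let $\pi_n$ be an optimal coupling of $\mu_n$ and $\mu$ for $W_p$. Put $\epsilon_n:=W_p(\mu_n,\mu)^{1/2}+1/n$ and $B_n:=\{d>\epsilon_n\}\subset\X\times\X$. By Markov's inequality, $\pi_n(B_n)\to0$. Let $\eta_n\le\mu_n$ and $\zeta_n\le\mu$ be the marginals of $\pi_n|_{B_n}$. Since $w\in L^1(\mu)$, we have $\int w\,d\zeta_n\to0$, and therefore
\[
\int w\,d\eta_n\le2^{p-1}\left(\int w\,d\zeta_n+W_p(\mu_n,\mu)^p\right)\to0 .
\]
The coupling $\pi_n|_{B_n^c}+(\mathrm{id},\mathrm{id})_\#\zeta_n$ shows that
\begin{equation}\label{eq:close}
W_\infty(\mu_n-\eta_n+\zeta_n,\ \mu)\le\epsilon_n\to0.
\end{equation}
Passing to a subsequence, we may assume $\int w\,d(\eta_n+\zeta_n)\le4^{-n}$ for $n\ge1$. Then $\sum_n2^n(\eta_n+\zeta_n)$ has mass at most $1$. Adding a multiple of $\delta_{x_0}$, we obtain a probability measure $\theta\ge\sum_n2^n(\eta_n+\zeta_n)$ with $\int w\,d\theta\le2$.

Step 2. For $u\in\ell^1$, let $Tu:=\sum_nu_n2^n(\zeta_n-\eta_n)$. This signed measure has total mass zero and $|Tu|\le\|u\|_1\theta$. Thus $u\mapsto\theta+Tu$ is an affine and continuous map from the open unit ball $B$ of $\ell^1$ into $(\PP_p(\X),W_p)$. Choose $\epsilon\in(0,1/2]$ with $\beta:=\sigma_0+2\epsilon(\theta-\sigma_0)\in\dom(\phi)$, and define
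\[
\sigma:=\sigma_0+\epsilon(\theta-\sigma_0)\in\dom(\phi),\qquad G(u):=\phi(\sigma+\epsilon Tu),\quad u\in B.
\]
The function $G$ is convex. We claim that it is bounded above near $0$. Under (b) this is immediate.

Under (a), given $u\in B$, choose $\epsilon_u\in(0,1]$ with $\gamma:=\sigma_0+\epsilon_u(\theta+Tu-\sigma_0)\in\dom(\phi)$. For $0\le s\le\epsilon$ and $s':=(\epsilon-s\epsilon_u)/(2\epsilon)$, both $s$ and $s'$ lie in $[0,1/2]$, and
\[
\sigma+s\epsilon_uTu=s\gamma+s'\beta+(1-s-s')\sigma_0\in\dom(\phi).
\]
So $G(\tau u)<\infty$ for $0\le\tau\le\epsilon_u$. Consequently, the integer multiples of the convex symmetric Borel sets
\[
A_N:=\{u\in B\mid G(u)\le N,\ G(-u)\le N\},\qquad N\in\mathbb N,
\]
cover $\ell^1$. By Baire's theorem, some $A_N$ is not meager. Pettis' theorem states that $A-A$ is a neighborhood of $0$ for every nonmeager Borel subset $A$ of a Banach space \citep[Theorem 9.9]{Kechris}. Since $\frac12(A_N-A_N)\subset A_N$, the claim follows. By convexity, it implies
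\begin{equation}\label{eq:usc}
\limsup_{u\to0}G(u)\le G(0)=\phi(\sigma).
\end{equation}

Step 3. Fix $t\in(0,1)$ and put $\mu_t:=(1-t)\mu+t\sigma$. Let $u^{(n)}:=\frac{1-t}{t\epsilon}2^{-n}e_n$, where $e_n$ is the $n$-th unit vector. Then $u^{(n)}\to0$ and, for large $n$,
\[
(1-t)\mu_n+t\big(\sigma+\epsilon Tu^{(n)}\big)=(1-t)(\mu_n-\eta_n+\zeta_n)+t\sigma .
\]
By \eqref{eq:close}, these measures converge to $\mu_t$ in $W_\infty$. Lower semicontinuity, convexity and \eqref{eq:usc} give
\[
\phi(\mu_t)\le\liminf_{n\to\infty}\big[(1-t)\phi(\mu_n)+tG(u^{(n)})\big]\le(1-t)\bar\phi(\mu)+t\phi(\sigma).
\]
Hence $\bar\phi(\mu)>-\infty$ and, as in the preceding proof, $\phi(\mu_t)\to\bar\phi(\mu)$ as $t\downarrow0$. Since $\mu$ was arbitrary, Proposition \ref{prop:known} yields $\bar\phi=\phi^c$. The last assertion follows as before.
\end{proof}

\section{A conjugate duality on the Wasserstein-$\infty$ space}\label{sec:infty}

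For nonempty compact $K\subset\X$, we regard the set $\PP(K)$ of probability measures on $K$ as a subset of $\PP_\infty(\X)$. If $\phi$ is convex and $W_\infty$-lower semicontinuous, its restriction to $\PP(K)$ is either identically $\infty$ or satisfies the hypotheses of Theorem \ref{th:main} over $K$, with $p=1$.

\subsection{Locally compact spaces}

We recall the Krein-\v Smulian theorem \citep[IV.6.4]{Schaefer}: a convex subset of the dual of a Fr\'echet space is weak$^*$ closed if its intersection with the polar of every neighborhood of $0$ is weak$^*$ closed.

\begin{proof}[Proof of Theorem \ref{th:infty}]
Assume (i), and let $\phi$ be as in (ii). By Theorem \ref{th:main}, the restriction of $\phi$ to each $\PP(K)$ is weakly lower semicontinuous. Hence the sets
\[
E_{K,N}:=\{(\mu,r)\in\epi(\phi)\mid\supp\mu\subset K,\ |r|\le N\}
\]
are compact for weak convergence in the first variable and ordinary convergence in the second.

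Since $\X$ is locally compact and separable, $C(\X)$ with the topology of uniform convergence on compact sets is a Fr\'echet space. Its dual is the space $\mathscr M_c$ of compactly supported signed measures. The sets $E_{K,N}$ are weak$^*$ compact in $\mathscr M_c\times\R$. The polar $V^\circ$ of a neighborhood of $0$ in $C(\X)\times\R$ is contained in $\{(m,r)\mid\supp m\subset K,\ |r|\le N\}$ for some $K$ and $N$. Thus $\epi(\phi)\cap V^\circ=E_{K,N}\cap V^\circ$ is weak$^*$ closed, and so is $\epi(\phi)$ by the Krein-\v Smulian theorem.

The Fenchel-Moreau theorem now gives $\phi(\mu)=\sup_{f\in C(\X)}(\int fd\mu-\rho(f))$, with $\rho$ defined by the formula in \eqref{eq:conj}. Using a locally finite partition of unity built from distance functions, every $f\in C(\X)$ can be approximated within $\epsilon$, uniformly on $\X$, by a locally Lipschitz function. This changes $\int fd\mu-\rho(f)$ by at most $2\epsilon$, so $\phi=\phi^c$.

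Conversely, suppose that a point $z$ has no compact neighborhood. For $n\ge0$, choose an infinite separated set $\{z_{n,m}\mid m\ge1\}$, enumerated without repetition, with $0<d(z,z_{n,m})<1/(n+1)$. Let $C$ be the convex hull of the measures
\[
\nu_{n,m}:=\left(1-\frac1m\right)\delta_{z_{n,m}}+\frac1m\,\delta_{z_{0,n}},\qquad n\ge1,\ m\ge2,
\]
and let $\phi$ be the indicator of $C$. A compact set $K$ contains $z_{0,n}$ for only finitely many $n$ and, for each of these, it contains $z_{n,m}$ for only finitely many $m$. Therefore $C\cap\PP(K)$ is the convex hull of finitely many measures, and is weakly closed. Each segment in $\PP_\infty(\X)$ lies in some $\PP(K)$, and so does each $W_\infty$-convergent sequence together with its limit. Thus $\phi$ satisfies the hypotheses of (ii).

For continuous $f$, letting first $m\to\infty$ and then $n\to\infty$ gives $\rho(f)\ge\sup_{n,m}\int fd\nu_{n,m}\ge f(z)$. Hence $\phi^c(\delta_z)\le0$, whereas $\phi(\delta_z)=\infty$.
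\end{proof}

\subsection{Neighborhoods in the Wasserstein-$\infty$ space}

The next lemma is a form of the sufficiency part of \citet[Theorem 1.3]{JR}. We include a proof of the version that we need.

\begin{lemma}\label{lm:nbhd}
Let $\mu\in\PP_\infty(\X)$ and $\epsilon>0$. There are $\delta>0$ and a partition of $S:=\supp\mu$ into nonempty compact sets $S_1,\dots,S_J$ such that the following holds for all sufficiently small $\eta>0$. If $\nu\in\PP_\infty(\X)$ satisfies $W_1(\nu,\mu)<\delta$ and $\nu(S_j^\eta)=\mu(S_j)$ for all $j$, then $W_\infty(\nu,\mu)\le4\epsilon$.
\end{lemma}

\begin{proof}
Cover $S$ by open balls $B_i$ of radius $\epsilon$ with distinct centers $y_1,\dots,y_k\in S$. Join $i\ne i'$ by an edge if $d(y_i,y_{i'})<2\epsilon$, and let $I_1,\dots,I_J$ be the components of this graph. The open sets $V_j:=\bigcup_{i\in I_j}B_i$ are disjoint, so the sets $S_j:=S\cap V_j$ are compact. Let $\eta$ be so small that $S_j^\eta\subset V_j$ for all $j$.

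On $V:=\bigcup_jV_j$, put $h_i:=(\epsilon-d(\cdot,y_i))_+/\sum_{i'}(\epsilon-d(\cdot,y_{i'}))_+$, and put $h_i:=0$ elsewhere. Let $a_i(\nu):=\int h_id\nu$. We have $a_i(\mu)>0$ because $y_i\in\supp\mu$. Each $h_i$ is bounded and continuous at every point of $S$, so $a_i(\nu)\to a_i(\mu)$ as $W_1(\nu,\mu)\to0$.

If $\nu(S_j^\eta)=\mu(S_j)$ for all $j$, then $\nu$ is concentrated on $V$. The coupling $\sum_i(h_i\nu)\otimes\delta_{y_i}$ shows that $\hat\nu:=\sum_ia_i(\nu)\delta_{y_i}$ satisfies $W_\infty(\nu,\hat\nu)\le\epsilon$. Likewise $W_\infty(\mu,\hat\mu)\le\epsilon$. Moreover, $a_i(\nu)-a_i(\mu)$ sums to zero over each $I_j$. Fixing an oriented spanning tree in each component, we can therefore write
\[
\hat\nu-\hat\mu=\sum_{(i,i')}c_{ii'}(\delta_{y_{i'}}-\delta_{y_i}),
\]
where the sum runs over the edges of the trees and the coefficients depend linearly on $a(\nu)-a(\mu)$. If $\delta$ is small enough, then $\sum|c_{ii'}|<\min_ia_i(\mu)$. Starting from $\hat\mu$, move the mass $|c_{ii'}|$ along each edge in the direction given by the sign of $c_{ii'}$, and leave the rest in place. This gives $W_\infty(\hat\mu,\hat\nu)\le2\epsilon$, and the triangle inequality completes the proof.
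\end{proof}

\subsection{Proof of the representation by layered test functions}

\begin{proof}[Proof of Theorem \ref{th:layer}]
We first show that each function $\langle F,\cdot\rangle$ has a convex epigraph and is $W_\infty$-lower semicontinuous. Both properties then pass to the supremum in \eqref{eq:layer}.

Let $\langle F,\mu_i\rangle\le r_i\in\R$ for $i=0,1$, and let $0<t<1$. If one of the supports is not contained in $U$, then $\langle F,(1-t)\mu_0+t\mu_1\rangle=-\infty$. Otherwise this value is at most $(1-t)r_0+tr_1$, by linearity of the integral. Lower semicontinuity is trivial at $\mu$ if $\supp\mu\not\subset U$. If $\supp\mu\subset U$, compactness gives $\epsilon>0$ such that each open $\epsilon$-ball centered in $\supp\mu$ lies in $U$ and $f_1,\dots,f_l$ are constant on it. Then $W_\infty(\nu,\mu)<\epsilon$ implies $\supp\nu\subset U$ and $\int f_id\nu=\int f_id\mu$ for $i\ge1$. Hence $\langle F,\nu\rangle\ge\langle F,\mu\rangle-\lip(f_0)W_\infty(\nu,\mu)$.

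Now let $\phi$ be convex and $W_\infty$-lower semicontinuous. Fix $\mu$ and real numbers $r'<r<\phi(\mu)$, and put $S:=\supp\mu$. It suffices to find $F\in\bar{\mathcal N}_\phi$ with $\langle F,\mu\rangle\ge r'$.

Step 1. For some $\eta>0$, $\phi$ has a lower bound $b\in\R$ on the measures supported in $S^\eta$. Otherwise there are $\nu_n\in\PP_\infty(\X)$ supported in $S^{1/n}$ with $\phi(\nu_n)<-n$. The set $K:=S\cup\bigcup_n\supp\nu_n$ is compact. By Theorem \ref{th:main}, the restriction of $\phi$ to $\PP(K)$ has a continuous affine minorant. It is therefore bounded below, a contradiction. We may assume $b\le r$.

Step 2. Choose $\epsilon>0$ such that $\phi(\nu)>r$ whenever $W_\infty(\nu,\mu)\le4\epsilon$, and let $\delta,S_1,\dots,S_J$ be given by Lemma \ref{lm:nbhd}. Decrease $\eta$ so that the lemma applies and the sets $U_j:=S_j^\eta$ have positive distance from each other. Put
\[
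U:=\bigcup_jU_j,\qquad Q:=\{\nu\in\PP_\infty(\X)\mid\supp\nu\subset U\},\qquad y(\nu):=(\nu(U_1),\dots,\nu(U_J)).
\]
On the convex set $\Sigma:=\{\nu\in Q\mid y(\nu)=y(\mu)\}$ we have $\phi\ge b$, and $\phi(\nu)>r$ if $W_1(\nu,\mu)<\delta$. Hence
\[
\phi(\nu)\ge r-\frac{r-b}{\delta}\,W_1(\nu,\mu),\qquad\forall\nu\in\Sigma .
\]
Let $\psi$ equal $\phi$ on $\Sigma$ and $\infty$ elsewhere on $\PP_1(\X)$. Its $W_1$-lower semicontinuous hull satisfies the same lower bound. By Proposition \ref{prop:known}, there is $f\in\LL(\X)$ with
\begin{equation}\label{eq:slice}
\int fd\mu\ge r'\qquad\text{and}\qquad\int fd\nu\le\phi(\nu),\quad\forall\nu\in\Sigma .
\end{equation}
If $\psi\equiv\infty$, the constant $f=r'$ has these properties.

Step 3. On the affine space $\mathsf L:=\{y\in\R^J\mid\sum_jy_j=1\}$, define
\[
h(y):=\inf\left\{\phi(\nu)-\int fd\nu\ \middle|\ \nu\in Q,\ y(\nu)=y\right\},\qquad\inf\emptyset:=\infty .
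\]
This function is convex. It is bounded below by Step 1 and the boundedness of $U$, and $h(y(\mu))\ge0$ by \eqref{eq:slice}. Lemma \ref{lm:lex} in the Appendix provides affine functions $a_0,\dots,a_l$ on $\mathsf L$ such that $\lim_{\lambda\to\infty}\sum_i\lambda^ia_i$ is at most $h$ everywhere and is nonnegative at $y(\mu)$.

Write $a_i(y)=\sum_j\alpha_{ij}y_j$, and let $g_i:=\alpha_{ij}$ on $U_j$. Then $a_i(y(\nu))=\int g_id\nu$ for $\nu\in Q$. The function $g_0$ is Lipschitz on $U$, so it extends to an element of $\LL(\X)$. For $F:=(U;f+g_0,g_1,\dots,g_l)$ we obtain $\langle F,\mu\rangle\ge r'$ and
\[
\langle F,\nu\rangle\le\int fd\nu+h(y(\nu))\le\phi(\nu),\qquad\forall\nu\in Q.
\]
Outside $Q$ the left side equals $-\infty$. Thus $F\in\bar{\mathcal N}_\phi$.

Finally, if $\phi$ is real-valued, then $h$ is finite on the whole probability simplex. Each $U_j$ is open and meets $\supp\mu$, so $y(\mu)$ lies in the interior of this simplex in $\mathsf L$. Lemma \ref{lm:lex} then allows $l=0$.
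\end{proof}

\section{Applications}\label{sec:app}

\subsection{POMDPs}

\begin{corollary}\label{cor:sup}
Let $p<\infty$, and let $\mathcal G$ be a nonempty family of Borel functions with $|g|\le Cw$ for a common constant $C$. Put $\phi(\mu):=\sup_{g\in\mathcal G}\int g\,d\mu$ on $\PP_p(\X)$. Then $\phi$ is $W_\infty$-lower semicontinuous if and only if there is $\mathcal N\subset\LL_p(\X)$ with $\phi(\mu)=\sup_{f\in\mathcal N}\int fd\mu$ for all $\mu\in\PP_p(\X)$.
\end{corollary}

\begin{proof}
The function $\phi$ is real-valued, convex and lower semicontinuous along segments, and it satisfies condition (b) of Theorem \ref{th:real}. If it is $W_\infty$-lower semicontinuous, then $\phi=\phi^c$, and we take $\mathcal N=\{f-\rho(f)\mid f\in\LL_p(\X),\ \rho(f)<\infty\}$. The converse follows from $W_p\le W_\infty$.
\end{proof}

Consider a POMDP as in \citet[Section 3]{LOSS}, with hidden state space $\X$, transition kernel $P$, Borel reward $r$ and discount factor $\alpha$. Assume their growth conditions: for a weight $v=1+k\,d(x_0,\cdot)$ with $k>0$,
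\[
|r(x,a)|\le\bar r\,v(x),\qquad\int v(x')P(dx'|x,a)\le\beta v(x),\qquad\alpha\beta<1 .
\]
For a Borel policy $\boldsymbol\pi$ based on past observations and actions, let $g_{\boldsymbol\pi}(x)$ be the expected discounted reward when the initial hidden state is $x$. This function is Borel, and $|g_{\boldsymbol\pi}|\le\bar rv/(1-\alpha\beta)$. The value function is $\phi^*(\mu)=\sup_{\boldsymbol\pi}\int g_{\boldsymbol\pi}d\mu$; allowing the policy to depend on $\mu$ does not change this supremum.

By Corollary \ref{cor:sup} with $p=1$, \emph{the value function is a supremum of expectations of Lipschitz functions if and only if it is $W_\infty$-lower semicontinuous.} This criterion needs neither the compactness of the action space nor the continuity assumptions on the kernels under which \citet[Section 4]{LOSS} approximate $\phi^*$ by such suprema.

\subsection{Risk measures}

Let $\tau_m\mu$ be the translate of $\mu\in\PP_\infty(\R)$ by $m$. A \emph{monetary risk measure} is a map $R:\PP_\infty(\R)\to\R$ that is nondecreasing for first-order stochastic dominance and satisfies $R(\tau_m\mu)=R(\mu)+m$. Representations by loss functions are known when $N:=\{R\le0\}$ is closed in a suitable weak topology \citep{Weber,DK}. Theorem \ref{th:infty} reduces this assumption to closedness along segments.

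\begin{corollary}\label{cor:risk}
Let $R$ be a monetary risk measure. The set $N$ is convex and meets every segment in a closed set if and only if there is a family $\Lambda$ of nondecreasing locally Lipschitz functions with
\[
N=\left\{\mu\in\PP_\infty(\R)\ \middle|\ \int\ell\,d\mu\le0,\ \forall\ell\in\Lambda\right\}.
\]
In this case $R(\mu)=\inf\{m\mid\int\ell(x-m)\mu(dx)\le0,\ \forall\ell\in\Lambda\}$.
\end{corollary}

\begin{proof}
Only the existence of $\Lambda$ needs proof. If $W_\infty(\mu,\nu)<\epsilon$, then $\tau_\epsilon\nu$ dominates $\mu$. Hence $R$ is $1$-Lipschitz for $W_\infty$, and the nonempty set $N$ is $W_\infty$-closed. Let $\mathcal F$ be the set of $f\in\LL_\infty(\R)$ with $\int fd\nu\le0$ for all $\nu\in N$. Theorem \ref{th:infty}, applied to the indicator of $N$, shows that $N=\{\mu\mid\int fd\mu\le0,\ \forall f\in\mathcal F\}$.

For $f\in\mathcal F$, put $\ell(x):=\sup_{y\le x}f(y)$. Since $f(y)\le0$ for $y\le-R(\delta_0)$, the function $\ell$ is finite. It is nondecreasing, locally Lipschitz, and at least $f$. It remains to show that $\ell\in\mathcal F$.

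Let $\nu\in N$ and $\epsilon>0$. Cover $\supp\nu$ by finitely many disjoint intervals $[c_i,c_{i+1})$ on which $\ell$ oscillates by less than $\epsilon$. Choose $y_i\le c_i$ with $f(y_i)>\ell(c_i)-\epsilon$. The measure $\nu':=\sum_i\nu([c_i,c_{i+1}))\delta_{y_i}$ is dominated by $\nu$, so it belongs to $N$. Thus $\int\ell\,d\nu\le\int fd\nu'+2\epsilon\le2\epsilon$.
\end{proof}

\section{Appendix}

The following lemma is a functional form of lexicographic separation \citep[cf.][]{MLS}.

\begin{lemma}\label{lm:lex}
Let $\mathsf L$ be a finite-dimensional affine space, let $h:\mathsf L\to(-\infty,\infty]$ be convex, and suppose $h(z)\ge0$. There are affine functions $a_0,\dots,a_l$ on $\mathsf L$ such that $a:=\lim_{\lambda\to\infty}\sum_i\lambda^ia_i$ satisfies $a\le h$ and $a(z)\ge0$. If $z$ is an interior point of $\dom(h)$, one can take $l=0$.
\end{lemma}

\begin{proof}
We use induction on $\dim\mathsf L$. If $\dom(h)$ is empty, take $a_0=0$. If $z$ is an interior point of $\dom(h)$, take an affine minorant of $h$ that agrees with it at $z$ \citep[Theorem 23.4]{Rock}. These two cases cover dimension zero.

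Otherwise there is a nonconstant affine function $b$ with $b(z)=0$ and $b\le0$ on $\dom(h)$. Apply the induction hypothesis on the hyperplane $\{b=0\}$, extend the resulting functions $a_0,\dots,a_{l-1}$ affinely to $\mathsf L$, and put $a_l:=b$. On $\{b=0\}$ the limit is unchanged. On $\{b<0\}$ it equals $-\infty$, and on $\{b>0\}$ we have $h=\infty$.
\end{proof}

We conclude with examples showing that the hypotheses are needed. Example \ref{ex:max} already does this for semicontinuity along segments.

\begin{example}\label{ex:sharp}
\begin{enumerate}[(i)]
\item \emph{Semicontinuity along segments does not suffice.} On $\X=[0,1]$, the function $\phi(\mu)=\mu(\{0\})$ is affine, bounded and Borel. Since it vanishes at $\delta_{1/n}$, we have $\phi^c(\delta_0)=0<\phi(\delta_0)$.

\item \emph{On every noncompact $\X$, Theorem \ref{th:main} fails with $W_\infty$-convergence, and the domain condition in Theorem \ref{th:real}(a) cannot be dropped.} Let $\{z_n\}$ be an infinite separated set, and let $\phi$ be the indicator of the convex set $C$ of finitely supported probability measures on it. This set is $\sigma$-compact, hence Borel. It is separated for $W_\infty$, hence $W_\infty$-closed. If it contains an interior point of a segment, it contains the whole segment, so $\phi$ is lower semicontinuous along segments. For $\mu=\sum_na_n\delta_{z_n}\in\PP_p(\X)$ with all $a_n>0$, we have $\int fd\mu\le\sup_nf(z_n)=\rho(f)$ for every test function $f$. So $\phi^c(\mu)=0$, while $\phi(\mu)=\infty$.

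If some closed ball of $\X$ is not compact, we can choose $\{z_n\}$ bounded. Thus the analogue of Theorem \ref{th:infty}(ii) for measures of bounded support holds only when closed balls are compact, and then bounded and compact supports are the same.

\item \emph{Measurability cannot be dropped from Theorem \ref{th:real}(a).} On $\X=\mathbb N$ with the usual distance, every function is $W_\infty$-continuous. Fix $\mu\in\PP_p(\X)$ with infinite support. There is a linear functional $\phi$ on the span of $\PP_p(\X)$ that vanishes on all finitely supported measures and satisfies $\phi(\mu)=1$. These measures are $W_p$-dense, so $\phi^c(\mu)\le0$.

\item \emph{Tuples with $l\ge1$ are needed in Theorem \ref{th:layer}.} On $\X=\{0,1\}$, let $\phi$ be the indicator of $\{\nu\mid\nu(\{1\})<1/2\}$, and let $\mu$ be the uniform measure. If $F\in\bar{\mathcal N}_\phi$ has $l=0$ and $\langle F,\mu\rangle>-\infty$, then $U=\X$. By continuity, $\langle F,\mu\rangle\le0$, whereas $\phi(\mu)=\infty$.
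\end{enumerate}
\end{example}

\begin{thebibliography}{99}

\bibitem[Backhoff-Veraguas et~al.(2019)]{BBP}
J.~Backhoff-Veraguas, M.~Beiglb\"ock, and G.~Pammer. Existence, duality, and cyclical monotonicity for weak transport costs. \emph{Calc. Var. Partial Differential Equations}, 58, 2019. arXiv:1809.05893.

\bibitem[Borwein and Lewis(1992)]{BL}
J.~M. Borwein and A.~S. Lewis. Partially finite convex programming, Part I: Quasi relative interiors and duality theory. \emph{Math. Programming}, 57:15--48, 1992.

\bibitem[Delbaen et~al.(2011)]{DDK}
F.~Delbaen, S.~Drapeau, and M.~Kupper. A von Neumann-Morgenstern representation result without weak continuity assumption. \emph{J. Math. Econom.}, 47:401--408, 2011.

\bibitem[Drapeau and Kupper(2013)]{DK}
S.~Drapeau and M.~Kupper. Risk preferences and their robust representation. \emph{Math. Oper. Res.}, 38:28--62, 2013.

\bibitem[Dubra et~al.(2004)]{DMO}
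J.~Dubra, F.~Maccheroni, and E.~A. Ok. Expected utility theory without the completeness axiom. \emph{J. Econom. Theory}, 115:118--133, 2004.

\bibitem[Evren(2008)]{Evren}
\"O.~Evren. On the existence of expected multi-utility representations. \emph{Econom. Theory}, 35:575--592, 2008.

\bibitem[Hern\'andez and Tangpi(2026)]{HT}
C.~Hern\'andez and L.~Tangpi. Optimal transportation under McKean-Vlasov dynamics. arXiv:2610.17626, 2026.

\bibitem[Jylh\"a and Rajala(2016)]{JR}
H.~Jylh\"a and T.~Rajala. $L^\infty$ estimates in optimal mass transportation. \emph{J. Funct. Anal.}, 270, 2016. arXiv:1508.05205.

\bibitem[Kechris(1995)]{Kechris}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Laschos et~al.(2018)]{LOSS}
V.~Laschos, K.~Obermayer, Y.~Shen, and W.~Stannat. A Fenchel-Moreau-Rockafellar type theorem on the Kantorovich-Wasserstein space with applications in partially observable Markov decision processes. arXiv:1603.02882, 2016; version of March 2018.

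\bibitem[Mart\'inez-Legaz and Singer(1987)]{MLS}
J.-E. Mart\'inez-Legaz and I.~Singer. Lexicographical separation in $\R^n$. \emph{Linear Algebra Appl.}, 90:147--163, 1987.

\bibitem[Rockafellar(1970)]{Rock}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Schaefer(1971)]{Schaefer}
H.~H. Schaefer. \emph{Topological Vector Spaces}. Springer, 1971.

\bibitem[Villani(2009)]{Villani}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Weber(2006)]{Weber}
S.~Weber. Distribution-invariant risk measures, information, and dynamic consistency. \emph{Math. Finance}, 16:419--441, 2006.

\bibitem[Z\u alinescu(2002)]{Zal}
C.~Z\u alinescu. \emph{Convex Analysis in General Vector Spaces}. World Scientific, 2002.

\end{thebibliography}

\end{document}
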